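# A LOOSE STATE CAP CAN REVEAL A REAL NUMBER: EXPONENTIAL BRIDGES BETWEEN EQUIVALENT WORLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How accurately must the number of hidden states be known for competent behavior to reveal more than the observable law? Anonymous (2026) shows that, without a state cap, competence guarantees exactly the random-walk law, and that a tight cap of four can force one further bit. We show that the cap can be exponentially loose and the further information infinite. For every loss $0<\delta<1/2$ and even $n\ge6$, we construct a continuum of models with $4n+17$ states, fixed alphabets and one random-walk law. Under the cap $2^n$, every competent policy reveals the real parameter of its model. Under the cap $2^n+2n+17$, no recoverable quantity separates any two of them. The cap needed to erase all further information about $N$-state models is therefore $2^{\Theta(N)}$. We also show that three states can force a further bit at every such loss, which is the smallest possible number.

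## 1 INTRODUCTION

> "Nature loves to hide."
> Heraclitus, fragment B123

Different hidden mechanisms can produce the same observations under every experiment. Anonymous (2026) asks which features of the mechanism can be decoded from every policy that is competent for all goals and all hidden starts. On the class of all finite models, the answer is the *random-walk law* $J$, the stationary law of observations and uniformly random actions. The proof joins any two equal-law models through a *bridge*, a third model that shares a competent policy with each.

A cap on the number of hidden states can exclude the bridge. The same paper gives two four-state models that behavior distinguishes under the cap four, for losses near $0.29$. The cap seven erases the distinction. This suggests that information beyond $J$ is small and needs nearly exact knowledge of the state count. We ask how loose the cap can be, and how much it can force.

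**Theorem A (The information forced by a state cap, informal).** *Fix any loss $0<\delta<1/2$. A cap exponential in the true number of states can force every competent policy to reveal a real parameter on which $J$ does not depend. A larger exponential cap always removes such distinctions. Three states are necessary and sufficient to force information beyond $J$.*

Theorem 3.1, Corollary 4.1 and Theorem 5.1 are the formal statements. The laws depend on $\delta$, and the real parameter is forced at that exact loss. Theorem 4.2 keeps the exponential separation, for one bit, on an interval of losses.

The main difficulty is that a loose cap admits many realizations. The four-state proof uses a cap equal to the Hankel rank, which makes all realizations linearly similar. Above the rank, individual hidden states may violate the linear identities of $J$, provided that the violations cancel on average. We use competence to exclude this. Auxiliary states, called *sentinels*, consume the agent's whole allowance for loss, so that a realization violating one of our identities has no competent policy at all.

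## 2 MODELS, CONTEXTS, AND TWO-BRANCH GOALS

We use the setting of Anonymous (2026). A model has finitely many hidden states, observations and actions, an emission law $\Omega(o\mid s)$, and transition matrices $P_a$. Models are communicating, and a *realization* of $J$ is a model with random-walk law $J$. Goals are finite disjunctions of finite sequences of current, next and first-eventual conditions on observation–action pairs.

**Competence.** A policy sees the goal and the observable history. It is *$\delta$-competent* if, for every goal and hidden start, it attains $1-\delta$ times the optimal success probability of such policies from that start. A model with a $\delta$-competent policy is *$\delta$-admissible*. Throughout, $0<\delta<1/2$ and $\Delta=1-2\delta$. We import two facts.

- **(F1)** Every event on finitely many pairs is a goal. Every goal has a finite deterministic monitor with an absorbing accepting state. In a finite fully observed process, one policy maximizes acceptance from all states (Anonymous, 2026, Section 2 and Lemma B.2).
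- **(F2)** Models that share a $\delta$-competent policy have the same law $J$ (Anonymous, 2026, Lemma 3.3).

**The compatibility graph.** Fix the alphabets and a common possible initial observation. The vertices of $G_\delta(K)$ are the $\delta$-admissible models with at most $K$ states and arbitrary emissions. Two are adjacent if they share a $\delta$-competent policy. A quantity is *recoverable under the cap $K$* if one decoder returns it from every competent policy of every vertex. The models served by one policy form a clique, so the recoverable quantities are exactly those constant on components.

**Tests and contexts.** A *test* is a word $\tau=a_0o_1\cdots a_{k-1}o_k$. Its value $\tau(s)$ is the probability of these observations from state $s$ under these actions. Two tests *fork* if, after a common prefix of pairs, they prescribe different actions. An *$o$-context* is a distribution $\mu$ on states that can emit $o$, and $\tau(\mu)$ is the average value. Starting from stationarity, the posterior after a history ending in $o$ is an $o$-context whose test values depend only on $J$.

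A law *has a coin* if repeating some action from stationarity makes a fixed binary function of $O_2,O_3,\dots$ a sequence of independent fair bits.

**Lemma 2.1 (Cross-ratio bound).** *Let $J$ have a coin, let $\tau,\tau'$ fork, and fix an observation $o$. For dyadic $q,q'\in(0,1)$ there are goals $g_L(q,q')$, $L\ge2$, with the following property. Suppose that a policy is $\delta$-competent in a realization of $J$ having an $o$-context $\mu$ with $q'\tau'(\mu)<\Delta q\,\tau(\mu)$. Then, for all large $L$, the product of its action probabilities from $o$ along $\tau$, through the fork, exceeds $1/2$. The symmetric statement holds for $\tau'$.*

*Consequently, if two realizations, possibly equal, share a $\delta$-competent policy and have $o$-contexts $\mu$ and $\mu'$, then*
$$\Delta^2\,\tau(\mu)\,\tau'(\mu')\le\tau'(\mu)\,\tau(\mu').\tag{1}$$

To construct competent policies, we use the cone argument of Anonymous (2026, Lemma G.8) in general form. For a finite set $\Theta$ of strictly positive vectors and a probability vector $\omega$, put
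$$\kappa(\omega)=\sum_s\omega_s\max_{\theta\in\Theta}\frac{\theta(s)}{\langle\omega,\theta\rangle}.$$

**Lemma 2.2 (Cone criterion).** *Suppose $\kappa(\omega)\le1/(1-\delta)$ for all $\omega$. Then every nonempty compact convex $\mathcal H\subseteq\operatorname{cone}\Theta$ has a point that attains $1-\delta$ times the maximum over $\mathcal H$ in every coordinate. The hypothesis holds if $\Theta=\{\theta,\theta'\}$ and $\theta(s)/\theta'(s)$ varies by a factor of at most $\Delta^{-2}$.*

Appendix A proves both lemmas.

## 3 AN EXPONENTIALLY LOOSE CAP CAN FORCE A REAL NUMBER

**Theorem 3.1 (A continuum of components).** *Fix $0<\delta<1/2$ and an even $n\ge6$. There are $\delta$-admissible models $M_t$, $-1\le t\le1$, with $4n+17$ states, deterministic emissions, nine actions, ten observations and a common law $J_n$, such that:*

1. *There is a real-valued quantity $t(R)$ on the $\delta$-admissible realizations of $J_n$ with at most $2^n$ states, with $t(M_t)=t$. One decoder recovers it from the first-action distributions of every competent policy at one observation. In particular, the $M_t$ lie in distinct components of $G_\delta(2^n)$.*
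2. *One model $M_*$ with $2^n+2n+17$ states shares a $\delta$-competent policy with each $M_t$.*

### 3.1 THE MODELS

The law describes a register of $n$ signs that can be shuffled and then read once, with noise. The model $M_*$ stores the register. The model $M_t$ stores one random cell and amplifies its effect by $n$. The states are as follows.

| States | Observation | Number |
|---|---|---|
| working | $0$ | $2n$ in $M_t$, and $2^n$ in $M_*$ |
| sentinel | $0$ | $2n+7$ |
| gauge | $\mathsf g$ | $2$ |
| outcome | $1,\dots,8$, one each | $8$ |

The actions are two shuffles $\mathsf r,\mathsf s$, five reads $\mathsf a_0,\dots,\mathsf a_4$, and two gauge actions $\mathsf u,\mathsf d$. We choose $\alpha>0$ small in terms of $\delta$, and then $\varepsilon>0$ small in terms of $\delta,\alpha,n$. Put $m=n/2$.

**Working states.** The shuffles act on $\mathbb R^n$ by
$$\mathsf r x=(x_2,\dots,x_n,-x_1),\qquad \mathsf s x=(x_2,x_1,x_3,\dots,x_n).$$
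They generate all signed permutations, and $\mathsf r^n=-I$. For a shuffle word $w$, the vector $wx$ results from applying its letters in order.

The working states are the vectors $\pm ne_i$ in $M_t$ and the vectors in $\{\pm1\}^n$ in $M_*$. Shuffles move them by the maps above. The *reset distribution* is uniform on $\{ne_1,\dots,ne_n\}$ in $M_t$, and is the point $\mathbf 1$ in $M_*$. For a working state $v$, define
$$y_j(v)=v_j+t\,(|v_j|-1),\qquad \phi(v)=\frac1m\sum_{j\le m}y_j(v),$$
with $y(v)=v$ in $M_*$. In $M_t$, the function $\phi$ takes the values $t-2$, $-t$ and $t+2$. In $M_*$, it lies in $[-1,1]$.

**Reads.** Define
$$\psi(\lambda,\lambda',\phi)=\Big(\lambda,\ \lambda',\ 0,\ 0,\ \phi-2,\ \phi+2,\ \phi-2+\tfrac{\lambda'-\lambda}{m},\ \psi_8\Big),\tag{2}$$
where $\psi_8$ makes the sum zero. The vectors $\mathbf 1+\varepsilon\psi$ form a three-dimensional affine space $\mathcal L\subset\mathbb R^8$. Let $b^1,\dots,b^4$ be an orthonormal basis of the orthogonal complement of its linear span. With $c^0=\mathbf 1$ and $c^j=\mathbf 1+\varepsilon b^j$,
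$$\mathcal L=\{x\in\mathbb R^8:\langle c^j,x\rangle=8\text{ for }j=0,\dots,4\}.\tag{3}$$

From a zero-emitting state $s$, action $\mathsf a_j$ leads to outcome $i$ with probability $c^j_i\theta_{ji}(s)/8$. On working states,
$$\theta_{ji}(v)=1+\varepsilon\,\psi_i\big(y_1(v),y_{m+1}(v),\phi(v)\big).$$

**Sentinels.** For each $p\in\{\pm e_1,\dots,\pm e_n\}$ there is a sentinel $z_p$, and a shuffle $a$ moves it to $z_{ap}$. Write $z_1=z_{e_1}$ and $z_2=z_{e_{m+1}}$. The other seven sentinels are $z_3,\dots,z_8,z_\varnothing$. Action $\mathsf r$ moves $z_7$ to $z_5$. Every other shuffle of these seven leads to $z_\varnothing$.

Call a slot $(j,i)$ *high* if $j=0$ and $i\le4$, or if $j\ge1$ and $i\ge5$. Call it *low* otherwise. Sentinel $z_i$ *marks* the five slots $(j,i)$. Put
$$h=\frac{2-\alpha+\alpha^2}{1+\Delta^2},\qquad \ell=\Delta^2h,$$
so that $(h-\alpha^2)+(\ell+\alpha)=2$.

To define $\theta_{ji}(z)$, start with $h-\alpha^2$ on high slots and $\ell+\alpha$ on low slots. Change marked high slots to $h$ and marked low slots to $\ell$. For each $j$, restore $\sum_ic^j_i\theta_{ji}(z)=8$ by adjusting one unmarked slot of the same kind as the marked one, or any slot if none is marked. For small $\varepsilon$,
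$$\text{unmarked high}\in[h-3\alpha^2,\ h-\alpha^2/2],\qquad\text{unmarked low}\in[\ell+\alpha/2,\ \ell+3\alpha].\tag{4}$$

**The gauge.** From a gauge state, every action leads to outcome $1$ or $2$. The odds of $1$ against $2$ at the two gauge states are the endpoints of
$$I_t=[\Delta(1+\varepsilon t),\ \Delta^{-1}(1+\varepsilon t)]\ \text{ in }M_t,\qquad I_*=\bigcap_{|t|\le1}I_t\ \text{ in }M_*.$$
At a zero-emitting state, put
$$(H,T)=\tfrac1{16}(\theta_{05},\ \Delta\theta_{03})\ \text{ for }\mathsf u,\qquad (H,T)=\tfrac1{16}(\Delta\theta_{16},\ \theta_{14})\ \text{ for }\mathsf d.\tag{5}$$
With probability $H+T$, the action leads to the mixture of gauge states with odds $H/T$. Otherwise it leads to outcome $3$.

**Outcomes.** From outcome $i$, action $\mathsf r$ leads to the reset distribution and $\mathsf s$ leads to $z_i$. Every other action leads to a uniformly random outcome.

**Lemma 3.2 (Common law and shared policies).** *These models are well defined and communicating, and they have a common law $J_n$ with a coin. For $\delta\le\delta'<1/2$, two of them share a $\delta'$-competent policy whenever all their gauge odds lie within a factor $(1-2\delta')^{-2}$ of one another.*

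Appendix B gives the proof. Since $I_*\subseteq I_t$, the lemma gives admissibility and part 2 of Theorem 3.1.

### 3.2 EVERY SMALL REALIZATION CARRIES THE PARAMETER

A *probe* is one of the following rescaled tests.

- Apply a shuffle word $w$, observing $0$ throughout, then apply $\mathsf a_j$ and observe $i$. Multiply the value by $8/c^j_i$.
- For any action $a$, take $\mathsf{ug}a1$, $\mathsf{ug}a2$, $\mathsf{dg}a1$ or $\mathsf{dg}a2$. Multiply the value by $16$, $16/\Delta$, $16/\Delta$ or $16$, respectively.

At a zero-emitting state $s$ of our models, the first has value $\theta_{ji}(ws)$, and the others have values $\theta_{05}(s),\theta_{03}(s),\theta_{16}(s),\theta_{14}(s)$. A probe is high or low according to its slot. A sentinel *marks* a probe if the probe's value there is $h$ or $\ell$. The construction has the following property.

> **(P)** Each probe is marked by at most one sentinel. Each sentinel other than $z_\varnothing$ marks a high probe and a low probe. All probes marked by one sentinel agree on working states.

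Indeed, $z_p$ marks outcome $1$ after words with $wp=e_1$, and outcome $2$ after words with $wp=e_{m+1}$. At a working state $v$, all these probes equal $1+\varepsilon\big(\langle v,p\rangle+t(|\langle v,p\rangle|-1)\big)$. For $i\ge3$, sentinel $z_i$ marks the probes of slots $(j,i)$ that use no shuffle. The only further marks are those of $z_7$ on outcome $5$ after $\mathsf r$. These agree with outcome $7$ because $\phi(\mathsf rv)=\phi(v)+(y_{m+1}(v)-y_1(v))/m$.

Now let $R$ be any realization of $J_n$. Let $\nu$ be its posterior after the history $1\,\mathsf r\,0$, and let $W$ be the set of states reachable from the support of $\nu$ by shuffles. The law makes observation $0$ certain after the reset and after each further shuffle. Hence states in $W$ emit only $0$, and the posterior after a shuffle word $w$ is $\nu P_w$. Since other observations occur, $|W|$ is smaller than the number of states of $R$.

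**Lemma 3.3 (Competence enforces identities).** *If $R$ is $\delta$-admissible, probes marked by the same sentinel agree at every state of $W$.*

*Proof.* By (P), it suffices to compare a low probe $\theta$ and a high probe $\theta'$ marked by a sentinel $z$. Their action words differ and neither is a prefix of the other, so the tests fork.

Some observable history identifies $z$ in $M_*$. The posterior of $R$ after this history is a $0$-context at which $\theta=\ell$ and $\theta'=h$. Comparing it with $s\in W$ in (1) gives $\Delta^2h\,\theta(s)\le\ell\,\theta'(s)$, that is,
$$\theta\le\theta'\quad\text{on }W.\tag{6}$$
By (P), the two probes have the same average under each $\nu P_w$. These distributions together charge all of $W$, so equality holds in (6). $\square$

Let $x(s)\in\mathbb R^8$ list the probe values of the outcomes of $\mathsf a_0$ at $s\in W$. By Lemma 3.3, every $\mathsf a_j$ has the same list. A read from $W$ surely produces an outcome, so $\langle c^j,x(s)\rangle=8$ for all $j$. By (3), there are unique functions $\lambda,\lambda',\phi$ on $W$ with
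$$x(s)=\mathbf 1+\varepsilon\,\psi\big(\lambda(s),\lambda'(s),\phi(s)\big).\tag{7}$$

**Lemma 3.4 (Small realizations are wide).** *If the identities of Lemma 3.3 hold and $|W|<2^n$, then $\max_W\phi-\min_W\phi\ge4$.*

*Proof.* We attach a vector to each state, show that one of these vectors is sparse, and shuffle it into the half of the register that $\phi$ reads.

*Coordinates.* For $p\in\{\pm e_j\}$, put $\lambda_p=P_w\lambda$, where $w$ is any shuffle word with $wp=e_1$. The identities at $z_p$ make this independent of $w$, and those at $z_2$ give $\lambda'=\lambda_{e_{m+1}}$. By definition, $P_a\lambda_p=\lambda_{a^{-1}p}$ for each shuffle $a$. The identities at $z_7$ give $P_{\mathsf r}\phi=\phi+(\lambda_{e_{m+1}}-\lambda_{e_1})/m$. Since $\mathsf r^{-1}e_j=e_{j+1}$ for $j<n$,
$$\phi-\frac1m\sum_{j\le m}\lambda_{e_j}\quad\text{is invariant under }P_{\mathsf r}.\tag{8}$$

*A sparse vertex.* Define $v(s)\in\mathbb R^n$ by $v_j(s)=\big(\lambda_{e_j}(s)-\lambda_{-e_j}(s)\big)/2$. For each shuffle $a$,
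$$\sum_{s'}P_a(s,s')\,v(s')=a\,v(s).$$
Each shuffle therefore maps $Q=\operatorname{conv}v(W)$ into itself. It has finite order, so it maps $Q$ onto itself. Thus every signed permutation permutes the vertices of $Q$.

The probe values at $\nu$ are those of the reset distribution, so the mean of $v$ under $\nu$ is $\mathbf 1$. Some vertex $v(s)$ therefore has $\|v(s)\|_1\ge n$. If it has $k$ nonzero coordinates, its orbit has at least $\binom nk2^k$ points. For $k\ge m$ we have $\binom nk\ge2^{n-k}$, which would give $2^n>|W|$ vertices. Hence $k<m$.

*The width.* Choose $w$ so that $wv(s)$ is nonnegative and supported on the first $m$ coordinates. Let $\mu=P_w(s,\cdot)$ and $\mu'=\mu P_{\mathsf r}^n$. Both are distributions on $W$. By (8) and $\mathsf r^n=-I$,
$$\mu\phi-\mu'\phi=\frac1m\sum_{j\le m}\mu\big(\lambda_{e_j}-\lambda_{-e_j}\big)=\frac2m\|v(s)\|_1\ge4.\qquad\square$$

*Proof of Theorem 3.1, part 1.* Let $R$ be $\delta$-admissible with at most $2^n$ states. Put
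$$t^+=\max_W\phi-2,\qquad t^-=\min_W\phi+2.$$
Lemma 3.4 gives $t^+\ge t^-$.

Consider the forking tests $\tau=\mathsf r1$ and $\tau'=\mathsf s2$. Apply $\mathsf u$ at a maximizer of $\phi$ and $\mathsf d$ at a minimizer, and in each case condition on observing $\mathsf g$. By Lemma 3.3, (5) and (7), this gives two $\mathsf g$-contexts at which $\tau/\tau'$ equals
$$\Delta^{-1}(1+\varepsilon t^+)\qquad\text{and}\qquad\Delta(1+\varepsilon t^-).$$
Inequality (1) gives $t^+\le t^-$. We define $t(R)$ as their common value. In $M_t$, the set $W$ consists of the working states, so $t(M_t)=t$.

Finally, give a competent policy the observation $\mathsf g$ and the goals $g_L(q,q')$ of Lemma 2.1. If $q'/q<1+\varepsilon t(R)$, the first context forces it to choose $\mathsf r$ with probability above $1/2$ for all large $L$. If $q'/q>1+\varepsilon t(R)$, the second context forces $\mathsf s$ in the same way. The goals do not depend on $R$, and the ratios $q'/q$ are dense in $(0,\infty)$. These first-action distributions therefore determine $t(R)$. By (F2), no chain leaves the realizations of $J_n$, so $t$ is constant on components. $\square$

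## 4 THE CAP THAT ERASES THE ADDITIONAL INFORMATION

Let $K_\delta(N)$ be the least $K$ such that any two equal-law $\delta$-admissible models with at most $N$ states lie in one component of $G_\delta(K)$. From this cap on, recoverable quantities of $N$-state models depend only on $J$.

**Corollary 4.1 (The erasing cap is exponential).** *For $0<\delta<1/2$ and $N\ge41$,*
$$2^{N/4-6}<K_\delta(N)\le2^{4N}.$$

The lower bound is Theorem 3.1 with $n=2\lfloor(N-17)/8\rfloor$, and it applies to chains of every length. The upper bound uses one bridge. It comes from counting states in a slight modification of the construction of Anonymous (2026), given in Appendix C.1.

The continuum in Theorem 3.1 needs the exact loss. At any $\delta'>\delta$, Lemma 3.2 joins nearby models $M_t$. Curving the gauge gives a separation that persists.

**Theorem 4.2 (An exponential separation on a loss interval).** *For $0<\delta<1/2$ and even $n\ge6$, there are $\gamma>0$ and two equal-law $\delta$-admissible models with $4n+17$ states that lie in different components of $G_{\delta'}(2^n)$ for every $\delta'\in[\delta,\delta+\gamma]$.*

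The proof, in Appendix C.2, uses compactness and gives no estimate of $\gamma$.

## 5 THREE STATES ALREADY FORCE A BIT

A cap of two never forces information beyond $J$. Neither does a cap of three with deterministic emissions, or with full Hankel rank and full joint action image (Anonymous, 2026, Theorems G.4 and G.6 and Corollary G.16). That paper leaves the other three-state models unclassified.

**Theorem 5.1 (The smallest informative cap).** *For every $0<\delta<1/2$, two equal-law three-state models lie in different components of $G_{\delta'}(3)$ for all $\delta'$ near $\delta$. One such pair works throughout $3/10<\delta'<3/8$.*

*Proof.* We build a law whose small realizations must attach an uninformative observation to one of two extreme predictions. Write $\Lambda(x)=(1+\beta x)/(1-\beta x)$. Choose $\beta\in(0,1)$, and then a small $\eta\in(0,1)$, with
$$\Lambda(1)\Lambda(\eta)<\Delta^{-2}<\Lambda(1)^2.\tag{9}$$
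This condition is open in $\delta$. The choice $\beta=3/5$, $\eta=15/41$ gives the stated interval.

*The law.* There are two actions with identical effects, and the observations are $-,0,+$. For $x\in[-1,1]$, define test values $F_x$ recursively. The next observation is $\pm$ with probability $(1\pm\beta x)/4$, and the predictions then become $F_{\pm1}$. It is $0$ with probability $1/2$, and they then become $F_{\eta\beta x}$. The map $x\mapsto F_x$ is affine and injective.

The model $T_+$ has states $-1,-\eta,1$. The first emits $-$ and the second emits $0$. The third emits $+$ with probability $(1+\eta)/(1+3\eta)$, and $0$ otherwise. From state $x$, with $b=\beta x$, the transition probabilities are
$$\frac{1-b}4,\qquad\frac{1-\eta b}{2(1+\eta)},\qquad\frac{(1+b)(1+3\eta)}{4(1+\eta)}.$$
The next observation has the required law, and the posterior mean of the state given $0$ is $\eta b$. By induction on test length, state $x$ has test values $F_x$. The same holds in the mirror image $T_-$. All transitions are positive, so the two models communicate and have a common law. The indicator of observation $0$ is a coin.

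*Admissibility.* As a function of $x$, each test value is constant or a positive multiple of $1\pm\beta(\eta\beta)^kx$. Given the first observation, all policy values therefore lie in the closed cone generated by $1+\beta x$ and $1-\beta x$. Over the states that can emit any one observation, the ratio of these generators varies by at most $\Lambda(1)\Lambda(\eta)$. By (9), Lemma 2.2 applies at a loss below $\delta$ to the closure of the convex set of attainable value vectors. Some attainable vector thus has loss at most $\delta$. Choosing one for each goal and first observation gives a competent policy.

*Separation.* Take any realization with at most three states, and identify each state with its test values. Let $C$ be the convex hull of the states that can emit $0$, and $C'$ the hull of all states. Posteriors show that $F_{\pm\eta\beta}\in C$ and $F_{\pm1}\in C'$.

We claim that $C$ contains $F_1$ or $F_{-1}$. This is clear if every state can emit $0$. Otherwise exactly two can, and $C$ is a segment of the line through the $F_x$. If the third state is off this line, then $C'$ meets the line exactly in $C$. If it is on the line, then $C$ contains both $F_0$ and an endpoint of $C'$. The claim follows in each case.

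Apply (1) to the tests "first action, then $+$" and "second action, then $-$". Since $\Lambda(1)^2>\Delta^{-2}$, a model with the $0$-context $F_1$ shares no competent policy with a model having the $0$-context $F_{-1}$. Each admissible realization therefore has exactly one of these contexts, and edges preserve which one. The model $T_+$ has $F_1$, and $T_-$ has $F_{-1}$. $\square$

## 6 RELATED WORK AND CONCLUSION

**Information in behavior.** Richens et al. (2025), Cifuentes (2026) and Nayebi (2026) extract dynamics or predictions from competent agents. The compatibility graph, the bridge construction and the first example of information beyond $J$ are due to Anonymous (2026). Lemma 2.1 is a projective form of that paper's two-context calculation (its Lemma C.3).

Goyal & Yadav (2027) characterize agreement of first actions between deterministic competent agents by a related cross-ratio distance, also using lotteries built from observations. Their comparison concerns two environments with given initial distributions. Here the bound is made tight on purpose, so that it imposes equations on the hidden states of every admissible realization.

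**Spaces of realizations.** Mond et al. (2003) show that the rank-sized stochastic factorizations of a matrix can form a disconnected space. Our disconnection concerns shared policies and persists exponentially far above the rank. Counting orbits to bound the size of a symmetric polyhedral description goes back to Yannakakis (1991).

The identities in Lemma 3.3 resemble measurement noncontextuality (Spekkens, 2005), which is an assumption in that literature and a consequence of admissibility here. Harrigan et al. (2007) and Prakash (2026) bound the number of hidden states needed to realize given data. Our laws have realizations of linear size, and the exponential bound concerns passage between them.

A state cap can thus be wrong by an exponential factor and still make behavior reveal a real parameter that no experiment on the environment detects. We leave open the exact exponent of $K_\delta(N)$, and whether an exponential separation can hold on a loss interval independent of $N$.

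## REFERENCES

Anonymous. Competent agents reveal exactly what a random walk sees: The complete world-model information in behavior. Under review at ICLR 2027, 2026.

Santiago Cifuentes. General agents contain world models, even under partial observability and stochasticity. arXiv:2602.03146, 2026.

Keshav Goyal and Suraj Yadav. From goal competence to predictive world models in POMDPs. arXiv:2612.45693, 2027.

Nicholas Harrigan, Terry Rudolph, and Scott Aaronson. Representing probabilistic data via ontological models. arXiv:0709.1149, 2007.

David Mond, Jim Smith, and Duco van Straten. Stochastic factorizations, sandwiched simplices and the topology of the space of explanations. *Proceedings of the Royal Society A*, 459:2821–2845, 2003.

Aran Nayebi. What capable agents must know: Selection theorems for robust decision-making under uncertainty. In *UAI*, 2026.

Shiroman Prakash. Quantum memory advantage from contextuality. arXiv:2607.00507, 2026.

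Jonathan Richens, Tom Everitt, and David Abel. General agents need world models. In *ICML*, 2025.

Robert W. Spekkens. Contextuality for preparations, transformations, and unsharp measurements. *Physical Review A*, 71:052108, 2005.

Mihalis Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.

## A PROOFS OF THE COMPETENCE LEMMAS

### A.1 PROOF OF LEMMA 2.1

We first build lotteries that work in every realization. For dyadic $q$, let $E_{q,L}$ prescribe the coin action throughout and require an event of fair probability $q$ on finitely many bits from time $L$ on. Stationary weights are positive, so the bit sequence from any hidden state has a bounded density with respect to the fair measure. Approximating this density in mean by functions of finitely many bits shows that $\mathbb P_s(E_{q,L})\to q$ for every state $s$.

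The goal $g_L(q,q')$ requires $O_0=o$, followed by either $\tau$ and then $E_{q,L}$, or $\tau'$ and then $E_{q',L}$. Given $O_0=o$, the two branches have values $x_L\to q\tau(\mu)$ and $y_L\to q'\tau'(\mu)$ at $\mu$.

Let $p,p'$ be the policy's products of action probabilities through the fork along the two branches. Then $p+p'\le1$. We compare the policy with following the first branch, cancel $\Omega(o\mid s)$, and average over $\mu$:
$$p\,x_L+(1-p)\,y_L\ge(1-\delta)x_L=\tfrac12(1+\Delta)x_L.$$
If $y_L<\Delta x_L$, the right side exceeds $(x_L+y_L)/2$, which forces $p>1/2$.

If (1) fails, we can choose dyadic $q,q'$ with
$$\frac{\tau(\mu')}{\Delta\tau'(\mu')}<\frac{q'}q<\frac{\Delta\tau(\mu)}{\tau'(\mu)},$$
where the upper bound may be infinite. For large $L$, a shared policy then has both $p>1/2$ and $p'>1/2$, a contradiction. $\square$

### A.2 PROOF OF LEMMA 2.2

Let $\bar v$ be the vector of coordinate maxima of $\mathcal H$. Every $v\in\operatorname{cone}\Theta$ satisfies $v(s)\le\langle\omega,v\rangle\max_\theta\theta(s)/\langle\omega,\theta\rangle$. Hence
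$$\langle\omega,\bar v\rangle\le\kappa(\omega)\max_{v\in\mathcal H}\langle\omega,v\rangle .$$
Thus $\min_\omega\max_{v\in\mathcal H}\langle\omega,v-(1-\delta)\bar v\rangle\ge0$, and the minimax theorem gives the required point.

For $u,u'>0$ with $uu'\ge\Delta^2$,
$$\frac1{1+u}+\frac1{1+u'}\le\frac2{1+\Delta}=\frac1{1-\delta}.\tag{10}$$
By monotonicity it suffices to check $uu'=\Delta^2$. The left side is then $(2+u+u')/(1+\Delta^2+u+u')$, which decreases in $u+u'\ge2\Delta$.

For $\Theta=\{\theta,\theta'\}$, group the coordinates of positive weight by their maximizer in $\kappa$. If one group is empty, then $\kappa=1$. Otherwise let $(x,y)$ be the weighted sums of $(\theta,\theta')$ on the group choosing $\theta$, and $(x',y')$ those on the other group. Then $\kappa=x/(x+x')+y'/(y+y')$, and (10) applies with $u=x'/x$ and $u'=y/y'$. $\square$

## B THE COMMON LAW AND ADMISSIBILITY

### B.1 THE SENTINELS FIT WITHIN THE LOSS

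Take two of the models. Regard each probe as a vector indexed by the working states of both and by the sentinels. These vectors form a finite set $\Theta$. We choose $\varepsilon$ so that every probe is within $\alpha^4$ of one on working states.

**Lemma B.1 (Several sentinels cost no more than one).** *For small $\alpha$, $\kappa(\omega)\le1/(1-\delta)$ for every $\omega$.*

*Proof.* We show that spreading weight over several sentinels lowers $\kappa$ at order $\alpha$ and raises it only at order $\alpha^2$. All constants below depend only on $\delta$.

*Reduction.* Let $X$ and $Z$ be the total weights of working states and sentinels, and define
$$k(X,Z)=\frac X{X+\ell Z}+\frac{hZ}{X+hZ}.$$
Since $\ell=\Delta^2h$, inequality (10) gives $k\le1/(1-\delta)$ for all positive arguments.

By (4), $\langle\omega,\theta\rangle$ equals $X+\ell Z+O(\alpha)$ for low probes and $X+hZ+O(\alpha)$ for high probes. It follows that $\kappa=k(X,Z)+O(\alpha)$. Since $k=1+O(\min\{X,Z\})$, we may assume that $X$ and $Z$ exceed a positive constant. For small $\alpha$, every working state then has a low maximizer, and every sentinel has a high one.

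*Three bounds.* Let $z$ be a sentinel of greatest weight other than $z_\varnothing$, and put $u=Z-\omega_z$. Let $X_\theta=X+O(\alpha^4)$ be the part of $\langle\omega,\theta\rangle$ that comes from working states.

A low probe is marked by at most one sentinel, of weight at most $\omega_z$. Therefore
$$\langle\omega,\theta\rangle\ge X_\theta+\ell Z+\alpha u/2\qquad(\theta\text{ low}).\tag{11}$$
The ratio $\theta(z)/\langle\omega,\theta\rangle$ increases with $\theta(z)$. For a high probe and any other sentinel $z'$, (4) thus gives
$$\frac{\theta(z)}{\langle\omega,\theta\rangle}\le\frac h{X_\theta+hZ-3\alpha^2u},\qquad\frac{\theta(z')}{\langle\omega,\theta\rangle}\le\frac h{X+hZ}+O(\alpha^2).\tag{12}$$
Summing (11) and (12) over the states gives constants $c,C>0$ with
$$\kappa\le k(X,Z)-c\alpha u+C\alpha^2u+C\alpha^4.$$
For small $\alpha$, this proves the lemma when $u\ge2C\alpha^3/c$.

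*One dominant sentinel.* Otherwise $u=O(\alpha^3)$, so every probe has $\langle\omega,\theta\rangle=X+Z\theta(z)+O(\alpha^3)$. Marked and unmarked values at $z$ differ by at least $\alpha^2/2$. For small $\alpha$, the maximizers at $z$ and at all working states are therefore marked by $z$.

By (P), these probes agree on working states, so they have one common value $X_\theta=X'=X+O(\alpha^4)$. Now (11) and (12) give
$$\kappa\le\frac{X'}{X'+\ell Z+\alpha u/2}+\frac{h\,\omega_z}{X'+hZ-3\alpha^2u}+u\Big(\frac h{X'+hZ}+O(\alpha^2)\Big).$$
The right side is at most $k(X',Z)-c'\alpha u+C'\alpha^2u$ for constants $c',C'>0$. For small $\alpha$, this is at most $k(X',Z)\le1/(1-\delta)$. $\square$

### B.2 PROOF OF LEMMA 3.2

*The gauge mixtures exist.* At a working state, the odds in (5) are $\Delta^{-1}(1+\varepsilon(\phi-2))$ and $\Delta(1+\varepsilon(\phi+2))$. For small $\varepsilon$, they lie in $I_t$ when $|\phi-t|\le2$, and in $I_*$ when $|\phi|\le1$.

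At a sentinel, the odds for $\mathsf u$ are $\Delta^{-1}$ times a low value divided by a high value. At most one of these values is marked. By (4), the odds exceed $\Delta$ by at least a constant times $\alpha^2$, and by at most $O(\alpha)$. Likewise, the odds for $\mathsf d$ lie just below $\Delta^{-1}$. Both are interior to $I_*$ for small $\varepsilon$.

*Communication and the coin.* Action $\mathsf a_0$ takes every state to an outcome, and then draws independent uniform outcomes. Their parity is a coin. The outcomes reach all working states and sentinels, and the sentinels reach both gauge states.

*The common law.* After a reset and a shuffle word $w$, the state of $M_*$ is $x=w\mathbf 1$. The state of $M_t$ is uniform on $\{nx_ie_i\}$, so the mean of $y$ is again $x$. All observation probabilities up to the next outcome are affine in $y$, and those from sentinels are the same in every model. The controlled laws from outcome states therefore agree. Time averaging under uniform actions gives a common law $J_n$.

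*Policies.* Fix a goal. From an outcome state of $M_*$, only finitely many beliefs are reachable. By (F1), one continuation is optimal for every pair of outcome and monitor state. It is optimal in all our models, because their laws from outcomes agree. We use it from the first outcome observation on.

Suppose the first observation is $0$. Up to the first outcome, a deterministic plan consists of a shuffle word followed by a read, or by a gauge action and one more action if $\mathsf g$ appears. A plan that shuffles forever either succeeds at a finite time or has value zero, so it is dominated by one of these.

The value vector of a plan is a nonnegative combination of its branch probabilities. Each of these lies in $\operatorname{cone}\Theta$. For the branch on which a gauge action gives outcome $3$, this follows by subtracting $H+T$ from $\sum_ic^j_i\theta_{ji}/8=1$.

There are finitely many value vectors, because shuffle words induce finitely many maps on the states and the monitor. Their convex hull is attained by randomizing over plans, and its coordinate maxima are the statewise optima. Lemmas 2.2 and B.1 give a mixture with loss at most $\delta$ at every zero-emitting state of both models.

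If the first observation is $\mathsf g$, a plan is a single action. Its value vector lies in the cone generated by the probabilities of outcomes $1$ and $2$. The two-generator case of Lemma 2.2 gives loss at most $\delta'$. Making these choices for every goal defines the shared policy. $\square$

## C PROOFS OF THE CAP BOUNDS

### C.1 THE UPPER BOUND IN COROLLARY 4.1

We follow Anonymous (2026, Lemma 3.7), but fix one successor decomposition for each vertex. Let $M,M'$ be equal-law $\delta$-admissible models with at most $N$ states. For a hidden distribution $u$, let $f_u$ give the controlled probabilities of words $o_0a_0\cdots o_k$. Consider two polytopes of pairs of distributions:
$$Q_1=\{(u,u'):f_u=f_{u'}\},\qquad Q_2=\{(d,d'):f_{dP_a}=f_{d'P'_a}\text{ for all }a\}.$$
The first contains the stationary pair. Each is cut from an orthant of dimension at most $2N$ by linear equations. A vertex is therefore determined by its support, and each polytope has at most $4^N$ vertices.

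Let vertex $j$ of $Q_1$ emit $o$ with probability $p_j(o)>0$. Conditioning on $o$ gives a point of $Q_2$. Write it as a mixture of vertices $k$ with weights $\lambda_{jok}$. Applying action $a$ to vertex $k$ gives a point of $Q_1$. Write it as a mixture of vertices $j'$ with weights $\chi_{kaj'}$.

Given $j$, draw $(o,k)$ with probability $p_j(o)\lambda_{jok}$. Given $k$ and $a$, draw $j'$ with probability $\chi_{kaj'}$. Taking $(j,k)$ as the hidden state defines a model with at most $16^N$ states. By induction on word length, starting from $j$ reproduces the predictions of vertex $j$. Some initial distribution therefore generates the common law.

Given state $(j,k)$ and observation $o$, the future is that of the two distributions in vertex $k$. These are $o$-contexts of $M$ and $M'$, because $\lambda_{jok}>0$. Each endpoint has a competent policy that stays competent conditional on the first observation (Anonymous, 2026, Lemma C.1). By averaging, each of these policies is competent in the new model.

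Finally, a finite model that generates the law of a communicating model from some initial distribution has a closed communicating class with that law (Anonymous, 2026, proof of Lemma C.2). This class is the required bridge. $\square$

### C.2 PROOF OF THEOREM 4.2

*The models.* In (2), set $\psi_4=-(\phi+2)$ and $\psi_6=-\varepsilon$, and recompute $\psi_8$ and the vectors $c^j$. Keep only $t=\pm1$, with gauge intervals $I_t$. At a working state, the odds for $\mathsf d$ become
$$\frac{\Delta(1-\varepsilon^2)}{1-\varepsilon(\phi+2)}\ge\frac{\Delta(1-\varepsilon^2)}{1-\varepsilon t}=\Delta(1+\varepsilon t).$$
They are also $\Delta+O(\varepsilon)$, so they remain in $I_t$. Property (P), Appendix B and Lemmas 3.3 and 3.4 are otherwise unchanged. We obtain $\delta$-admissible models $M'_{\pm1}$ with a common law $J'_n$.

*Two types.* Let $\tau=\mathsf r1$ and $\tau'=\mathsf s2$. Call a realization *positive* if some $\mathsf g$-context has $\tau>\Delta^{-1}(1+\varepsilon/2)\tau'$. Call it *negative* if some $\mathsf g$-context has $\tau<\Delta(1-\varepsilon/2)\tau'$. Then $M'_1$ is positive and $M'_{-1}$ is negative.

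For $\delta'$ close to $\delta$, inequality (1) prevents a positive and a negative realization from sharing a $\delta'$-competent policy. In particular, no $\delta'$-admissible realization has both types. It remains to show that, for $\delta'$ close to $\delta$, every $\delta'$-admissible realization with at most $2^n$ states has a type.

*Compactness.* Suppose instead that $R_k$ is $\delta_k$-admissible and has no type, where $\delta_k\ge\delta$ and $\delta_k\to\delta$. Pass to a subsequence with one state set, along which the kernels, emissions and reset posteriors $\nu_k$ converge. Define $W$ from the limiting posterior and kernels. For large $k$, we have $W\subseteq W_k$, so $|W|<2^n$.

Test values are continuous in the parameters. The inequalities $(1-2\delta_k)^2h\theta\le\ell\theta'$ on $W_k$ therefore give (6) on $W$. The limiting posterior still has the test values of the reset distribution. The rest of Lemma 3.3, equation (7) and Lemma 3.4 use only these facts, so they hold in the limit.

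Define $t^\pm$ as before. Then $t^-\le t^+$. Also $t^+\ge-1$, because $\phi$ has mean one after a reset.

Choose a maximizer and a minimizer of $\phi$ in $W$. In $R_k$, apply (1) to the $\mathsf g$-contexts reached from them by $\mathsf u$ and $\mathsf d$, with denominators cleared. Passing to the limit gives
$$(1+\varepsilon t^+)(1-\varepsilon t^-)\le1-\varepsilon^2.$$
The left side is at least $1-\varepsilon^2(t^+)^2$, so $|t^+|\ge1$.

If $t^+\ge1$, the limiting odds after $\mathsf u$ are at least $\Delta^{-1}(1+\varepsilon)$. If $t^+\le-1$, then $t^-\le-1$, and the limiting odds after $\mathsf d$ are at most $\Delta(1-\varepsilon)$. In either case, $R_k$ has a type for large $k$, a contradiction. $\square$
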